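\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Spectral Algorithms and Low-Degree Limits for\\ Higher-Order Multi-layer Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A higher-order multi-layer directed network records edges by sender, receiver and several further aspects, such as product and year. We study a co-block model in which each latent label may depend on all indices but one. Sending and receiving clusters can then change freely across layers, and node pairs carry hidden types. For a fixed number of indices and of label values, and for arbitrary index sizes, we give an explicit critical density $\rho^*$. If the density is known and exceeds $\rho^*$ by a polylogarithmic factor, a polynomial-time spectral algorithm consistently estimates the edge probabilities, whatever the labels and block probabilities. A polylogarithmic factor below $\rho^*$, polynomials of logarithmic degree are asymptotically no better than a constant on a two-cluster instance. For $d$ indices of size $n$ we have $\rho^*=n^{-d/(2^d-2)}$, while the statistical threshold is $1/n$. In the two-cluster instance we also find the corresponding threshold for each label separately. The lower bounds rest on a sharp, colour-by-colour inequality for the number of facets of a balanced minimal cycle over $\mathbb F_2$.
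\end{abstract}

\noindent{\it Keywords:} Higher-order multi-layer networks, Co-clustering, Spectral methods, Low-degree polynomials

\section{Introduction}
The layers of a network are often indexed by several \emph{aspects} \cite{Kivela}. Trade records, for example, specify an exporter, an importer, a product and a year. A country's role as an exporter or importer can change with the product and the year. Pairs of countries have effects of their own, which is why empirical trade models include exporter--year, importer--year and pair terms \cite{BB}.

Su, Guo, Chang and Yang \cite{SGCY} studied multi-layer directed networks through the stochastic co-block model (ScBM) of \cite{RQY}, with the same clusters in every layer. Adding the layers can cancel the signal, so they followed \cite{LeiLin} and added debiased Gram matrices. With $n$ nodes and $L$ layers, their method works down to density $1/(n\sqrt L)$, up to a logarithm. Lei, Zhang and Zhu \cite{LZZ} gave low-degree evidence, for undirected layers, that efficient methods cannot improve this order. Related work treats the number of co-clusters \cite{Qing}, multi-layer graphons \cite{HHJL}, sparse tensor block models \cite{VL} and low-degree limits for hypergraphs \cite{Kunisky,FuSohn}. In those models a latent variable belongs to one node or one layer. Clusters that vary across layers appear in \cite{CLM,JLLX}, without hidden pair types.

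Su et al.\ close by asking for methods that allow clusters to vary across layers, and for methods that handle higher-order networks. Combining the two raises new difficulties. First, labels that depend on several indices can cancel the signal in the Gram matrices as well. It is unclear what should replace them. Second, the numbers of nodes, products and years may be of very different orders. One would like to know which aspects can be pooled efficiently, and with what gain.

We address both questions in a model where every label may depend on any proper subset of the indices. This is the dependence allowed by the Aldous--Hoover representation of exchangeable arrays \cite{Aldous}. Sort the index sizes as $n_1\ge\dots\ge n_d\ge2$. Define $\rho_d=1/n_d$ and
\begin{equation}\label{rho}
\rho_k=\min_{k<q\le d}\,(n_kn_{k+1}\cdots n_q)^{-1/(2^{d-k+1}-2^{d-q+1})}\quad(k<d),
\qquad \rho_k^*=\max_{a\le k}\rho_a,\qquad \rho^*=\rho_d^*.
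\end{equation}
Table~\ref{tab} lists some values.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Index sizes & Statistical threshold & $\rho^*$\\
\midrule
$(n,n,L)$, $L\le n$ & $1/L$ & $\max\{1/L,\ n^{-1/2}\}$\\
$(L,n,n)$, $L\ge n$ & $1/n$ & $\max\{1/n,\ (nL)^{-1/4}\}$\\
$(n,n,L_1,L_2)$, $L_2\le L_1\le n$ & $1/L_2$ & $\max\{1/L_2,\ \min(n^{-1/4},(n^2L_1L_2)^{-1/14})\}$\\
$(n,n,L,L,L)$, $L\le n^{1/4}$ & $1/L$ & $L^{-1/2}$\\
$d$ indices of size $n$ & $1/n$ & $n^{-d/(2^d-2)}$\\
\bottomrule
\end{tabular}
\caption{Density thresholds for estimating the edge probabilities.}\label{tab}
\end{table}

Our first contribution is a polynomial-time spectral algorithm. For fixed $d$, a fixed number of label values and known density, it estimates the edge probabilities once the density exceeds $\rho^*$ by a polylogarithmic factor. It needs no rank, balance or separation condition, and the labels may be deterministic.

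Our second contribution is a lower bound for low-degree polynomial estimators that matches this, up to polylogarithmic factors, for all index sizes. It holds in a two-cluster instance, where $\rho_k^*$ is likewise the threshold for the $k$th label. Its main ingredient is a combinatorial theorem that refines the facet case of the balanced lower bound theorem \cite{GKN,KN}.

Section~\ref{model} introduces the model and states the combinatorial theorem. Section~\ref{method} gives the algorithm, its guarantees and the lower bounds. Section~\ref{conclusion} concludes, and the Appendix contains the proofs.

\section{The higher-order ScBM and its algebraic properties}\label{model}
\emph{Notes and notation:} Let $\Omega=[n_1]\times\dots\times[n_d]$ and $N=|\Omega|$, with $d\ge2$. An array \emph{omits} index $a$ if it does not depend on the $a$th coordinate. Products of arrays are entrywise. We write $\avg$ for a uniform average and normalize accordingly: $\langle f,h\rangle=\avg fh$, $\|f\|_1=\avg|f|$ and $\|f\|_2^2=\avg f^2$. A kernel $H$ acts by $(Hv)(x)=\avg_{x'}H(x,x')v(x')$, and $\|H\|$ is its operator norm. For two points $x,x'$ and a set $\omega$ of indices, $x^\omega$ takes its coordinates in $\omega$ from $x'$ and the others from $x$. We put $\alpha(T)=\sum_{a\in T}\alpha_a$. Constants $C$ depend only on $d$.

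\subsection{Higher-order multi-layer ScBMs}
Two of the $d$ indices are the sender and the receiver. The others form the layer $l$. For each $a\in[d]$, let $g^a:\Omega\to[K]$ omit index $a$. We observe independent variables
\begin{equation}\label{scbm}
A_e\sim{\rm Bernoulli}(\rho\theta_e),\qquad \theta_e=B_l(g^1_e,\dots,g^d_e),\qquad e\in\Omega,
\end{equation}
where $\rho\in(0,1]$ is known and the functions $B_l:[K]^d\to[0,1]$ are arbitrary. Self-loops are allowed.

The label that omits the receiver is the sending cluster, and the label that omits the sender is the receiving cluster. The remaining labels are pair types, each constant along one aspect. Apart from self-loops, the model of \cite{SGCY} is the case with no pair types and with clusters that do not depend on $l$.

The \emph{parity model} is the instance with $K=2$ given by
\begin{equation}\label{parity}
\theta=\tfrac12+\tfrac14X,\qquad X=w^1w^2\cdots w^d,
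\end{equation}
where $w^a$ is an array of signs that omits index $a$. Here the pair types choose between two block matrices that differ by a column swap. Such a swap is the example of cancellation in \cite{SGCY}.

\subsection{Algebraic properties of higher-order ScBMs}
For $k\in[d]$, define
\[
\Box_k(f)=\avg_{e,e'\in\Omega}\ \prod_{\omega\subseteq\{k,\dots,d\}}f(e^\omega).
\]
This is a power of the box norm, and the next lemma is standard \cite{Gowers}.

\begin{lemma}\label{box}
Let $f,f',\chi_k,\dots,\chi_d$ take values in $[-1,1]$, and let $\chi_a$ omit index $a$. Then
\[
|\langle f,\chi_k\cdots\chi_d\rangle|^{2^d}\le\Box_k(f),\qquad |\Box_k(f)-\Box_k(f')|\le2^d\|f-f'\|_1 .
\]
\end{lemma}

In model \eqref{scbm} we have $\theta=\sum_{c\in[K]^d}B_l(c)\prod_a1\{g^a=c_a\}$, and $B_l(c)$ omits the sender. So $\theta$ is a sum of $K^d$ products $\chi_1\cdots\chi_d$, and
\begin{equation}\label{dual}
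|\langle f,\theta\rangle|\le K^d\,\Box_1(f)^{1/2^d}\qquad\text{whenever }|f|\le1 .
\end{equation}

For the lower bound we must know when labels cancel in a product of entries. Call a value of index $a$ a \emph{vertex of colour $a$}. A \emph{cell} of order $d$ consists of one vertex of each of the $d$ colours. A \emph{ridge} is a cell with one vertex removed. The \emph{boundary} $\partial E$ of a set $E$ of cells is the set of ridges that lie in an odd number of its cells. The entries of $w^a$ correspond to the ridges that miss colour $a$, so $\prod_{e\in E}X_e$ is the product of the labels on $\partial E$.

A \emph{cycle} is a finite set of cells with empty boundary. A nonempty cycle has at least two vertices of each colour. It is \emph{minimal} if it contains no smaller nonempty cycle.

\begin{theorem}\label{lbt}
Let $d\ge2$, and let $\alpha\in[0,\infty)^d$ satisfy
\begin{equation}\label{poly}
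\alpha(T)\le2^d-2^{d-|T|+1}\qquad\text{for all }T\subseteq[d]\text{ with }|T|\ge2 .
\end{equation}
Then every minimal cycle $\mathcal C$ of order $d$, with $v_a$ vertices of colour $a$, satisfies
\begin{equation}\label{lbtineq}
|\mathcal C|\ge2^d+\sum_{a=1}^d\alpha_a(v_a-2).
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{poly} is also necessary. Add modulo two the boxes $\prod_{a\in T}\{t-1,t\}\times\prod_{a\notin T}\{0,1\}$ for $t=1,\dots,s$. The result is a triangulated sphere, and hence a minimal cycle. Each box after the first adds $2^d-2^{d-|T|+1}$ cells and one vertex of each colour in $T$.
\end{remark}

\begin{remark}
For normal pseudomanifolds and equal weights $\alpha_a=(2^d-2)/d$, inequality \eqref{lbtineq} is the facet case of the balanced lower bound theorem \cite{GKN,KN}. Oba \cite{Oba} extended the underlying edge inequality to minimal cycles. Unequal index sizes require unequal weights. For $d=4$ these include $(4,4,4,2)$ and $(5,3,3,3)$.
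\end{remark}

\section{Spectral estimation and its consistency}\label{method}
\subsection{The algorithm}
By \eqref{dual}, a residual that correlates with $\theta$ has large $\Box_1$. We remove one index at a time from this quantity.

\medskip\noindent\textbf{Step $k$, for $k<d$.} The input is an array $Y$ and an integer $M\ge1$. Let $q$ attain the minimum defining $\rho_k$, and put $J=\{k,\dots,q\}$. Write $e=(z,x,u)$ for the coordinates before, in and after $J$. Draw $u'$ uniformly at random. For each $(z,u)$ such that $u$ and $u'$ differ in every coordinate, form
\begin{equation}\label{Z}
Z(x)=\prod_{\omega\subseteq\{q+1,\dots,d\}}Y(z,x,u^\omega)
\end{equation}
and the symmetric kernel
\begin{align}
\widehat H(y,y')&=1\{y\ne y'\}\avg_{t\in[n_k]}Z(t,y)Z(t,y')&&\text{if }|J|=2,\label{gram}\\
\widehat H(x,x')&=1\{x_a\ne x'_a\text{ for all }a\in J\}\prod_{\emptyset\ne\omega\subsetneq J}Z(x^\omega)&&\text{if }|J|\ge3.\label{boxker}
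\end{align}
Let $\varphi_1,\varphi_2,\dots$ be its orthonormal eigenvectors in decreasing order of eigenvalue, followed by zero vectors. In case \eqref{gram}, regard them as functions of $x$ that omit index $k$. Draw $i$ uniformly from $[M^2]$, and let $\phi(z,\cdot,u)$ be $\varphi_i/M^3$ clipped to $[-1,1]$. For all other $(z,u)$ put $\phi=0$. The output is $\phi$.

\medskip\noindent\textbf{Step $d$.} The output is the sign of the average of $Y$ over index $d$.

\medskip
To \emph{split $A$ into $S$ folds at rate $\eta$}, assign each edge independently to fold $s\in[S]$ with probability $\eta/S$ each, and discard it otherwise. Write $A^{(s)}$ for the adjacency array of fold $s$, and $p=\rho\eta/S$. Given a target error $\delta\in(0,1)$, set
\begin{gather*}
\delta_1=\Big(\frac{\delta}{12K^d}\Big)^{2^d},\qquad M_k=\Big\lceil\frac8{\delta_k}\Big\rceil,\qquad \delta_{k+1}=\frac12\Big(\frac{\delta_k}{2M_k^5}\Big)^{2^d},\\
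\tau=\delta_d,\qquad \gamma=\frac{\tau\delta}{16},\qquad \eta=\frac{\tau\delta}{2^{d+7}},\qquad R=\Big\lceil\frac1{\gamma\tau\delta}\Big\rceil .
\end{gather*}

\noindent\textbf{Algorithm 1.} Split $A$ into $dR$ folds at rate $\eta$, and set $\widehat\theta=0$. Repeat the following $R$ times.
\begin{enumerate}
\item For $k=1,\dots,d$, take the next fold $s$. Let $\phi_k$ be the output of Step $k$, with $M=M_k$, on
\[
Y=\tfrac13\big(A^{(s)}/p-\widehat\theta\,\big)\,\phi_1\cdots\phi_{k-1}.
\]
\item Replace $\widehat\theta$ by $\widehat\theta+\gamma(\phi_1\cdots\phi_d-\tau\widehat\theta)$, clipped to $[0,1]$.
\end{enumerate}
The outer loop is the boosting scheme used for weak regularity lemmas \cite{FK,TTV}.

\subsection{Consistency and lower bounds}
\begin{theorem}\label{upper}
There is $C=C(d)$ such that the following holds. In model \eqref{scbm}, with arbitrary labels and block probabilities, suppose that $\rho\ge(2K/\delta)^C\rho^*\log^dN$. Then Algorithm~1 runs in time polynomial in $N$ and $K/\delta$, and $\E\|\widehat\theta-\theta\|_2^2\le\delta$.
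\end{theorem}

In the parity model the data depend on the labels only through $X$. Recovery therefore means agreement with some labelling that has the same product.

\begin{theorem}\label{labels}
Consider the parity model \eqref{parity}, with $d$ fixed and $k\in[d]$.

(a) Suppose that $n_d\to\infty$ and $\rho/(\rho_k^*\log^dN)\to\infty$. A polynomial-time algorithm finds $\widehat w^1,\dots,\widehat w^k$ with the following property, whatever the labels. There are random sign arrays $\widetilde w^a$, with $\widetilde w^a$ omitting index $a$ and $\widetilde w^1\cdots\widetilde w^d=X$, such that $\E\|\widehat w^a-\widetilde w^a\|_1\to0$ for all $a\le k$.

(b) Let the labels be independent uniform signs, and let $D\ge1$. Let $\Gamma$ be a product of distinct label variables that includes an entry of $w^k$ and involves at most $D$ values of each index. Every polynomial $F(A)$ of degree at most $D$ satisfies
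\[
(\E[F\,\Gamma])^2\le2(4D)^{d+2}\,\frac{\rho}{\rho_k^*}\;\E F^2 .
\]
In particular, for every $e\in\Omega$ and every such $F$,
\begin{equation}\label{mmse}
\E(F-\theta_e)^2\ge\frac1{16}\Big(1-2(4D)^{d+2}\frac{\rho}{\rho^*}\Big).
\end{equation}
\end{theorem}

The constant estimator $1/2$ has error $1/16$. Thus \eqref{mmse} matches Theorem~\ref{upper} up to polylogarithmic factors when $K$ is fixed and $D$ is polylogarithmic.

\begin{remark}
Choose two values of each index other than $k$, and multiply $w^k$ over the resulting box. This product is determined by $X$, and for $d=2$ it says whether two nodes share a cluster. Part (a) recovers almost all such products, and part (b) applies to each of them when $D\ge2$.
\end{remark}

\begin{remark}
For $n$ countries, $L_1\le n$ products and $L_2\le n$ years, the sending and receiving clusters are $w^1$ and $w^2$. Their threshold is $\rho_1^*=\rho_2^*=\min\{n^{-1/4},(n^2L_1L_2)^{-1/14}\}$. Additional layers lower it only once $L_1L_2>n^{3/2}$.
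\end{remark}

Without restrictions on the estimator, the threshold is $1/n_d$.

\begin{theorem}\label{stat}
If $n_d\rho\ge1$, some estimator satisfies $\E\|\widehat\theta-\theta\|_2^2\le CK^d(n_d\rho)^{-1/2}$ throughout model \eqref{scbm}. For any $\rho$, every estimator has $\E\|\widehat\theta-\theta\|_2^2\ge e^{-2n_d\rho}/16$ for some labels in the parity model.
\end{theorem}

\subsection{Discussion}
The debiased Gram matrix of \cite{SGCY,LeiLin} is the simplest case of our kernel. Merge the receiver and the layer into one index, so that $d=2$ and the sizes are $(nL,n)$. For $Y=A$, the kernel \eqref{gram} is proportional to the off-diagonal part of $\sum_lA_lA_l^T$, and $\rho_1=1/(n\sqrt L)$. With $d$ indices of size $n$, the choice $q=k+1$ in \eqref{rho} gives only $n^{-1/2^{d-2}}$. For $d\ge4$ the kernel \eqref{boxker} improves on this by a power of $n$.

The results have three limitations. Theorem~\ref{labels}(b) concerns polynomial estimators. Such bounds are standard evidence of hardness \cite{SW,SohnWein}, but they do not exclude all efficient algorithms. Next, $\rho^*$ is a worst-case threshold, and submodels such as that of \cite{SGCY} can be easier. Finally, the constants in Algorithm~1 are chosen for the proof and are far too large for practical use.

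\section{Conclusion}\label{conclusion}
For higher-order ScBMs with arbitrary index sizes, the density \eqref{rho} separates a polynomial-time spectral guarantee from low-degree hardness, up to polylogarithmic factors. It would be useful to remove those factors. It also remains to treat labels that omit overlapping groups of indices. Merging indices gives upper bounds for such models through Theorem~\ref{upper}, but we have no matching lower bound in general.

\appendix
\section*{Appendix}
Appendix~\ref{tech} proves Theorem~\ref{lbt} and the technical lemmas. Appendix~\ref{main} proves the remaining results. Appendix~\ref{aux} states an auxiliary lemma.

\section{Technical theorem and lemmas}\label{tech}
Let $W$ be a set of vertices, and call the other vertices \emph{new}. A set of ridges \emph{lies in} $W$ if all their vertices do. A \emph{$W$-ear} is a set $E$ of cells, each having a new vertex, such that $\partial E$ is nonempty and lies in $W$, while no nonempty proper subset of $E$ has its boundary in $W$. In particular, an ear contains no nonempty cycle.

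A set $\mathcal S$ of cells is \emph{anchored} at $W_0$ if the following holds for every $W\supseteq W_0$. The cells of $\mathcal S$ that have a new vertex, if there are any, include a subset whose boundary is nonempty and lies in $W$. The next lemma is a version of the ear decomposition of a connected matroid.

\begin{lemma}\label{ears}
Let $\mathcal S$ be finite and anchored at $W_0$. There are disjoint sets $E_1,\dots,E_m\subseteq\mathcal S$ such that $E_t$ is a $W_{t-1}$-ear, $W_t$ is $W_{t-1}$ together with the vertices of $E_t$, and $W_m$ contains every vertex of $\mathcal S$.
\end{lemma}
\begin{proof}
Given $W=W_{t-1}$, take an inclusion-minimal set $E$ of cells with new vertices whose boundary is nonempty and lies in $W$. If a nonempty proper subset $E'$ had its boundary in $W$, so would $E\setminus E'$. One of these two boundaries would be nonempty, contradicting minimality. So $E$ is an ear. Its cells lie in $W_t$ and are never used again.
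\end{proof}

For a cycle $\mathcal C$, let $e_{ab}$ be the number of pairs of vertices of colours $a,b$ that lie in a common cell. The \emph{link} of a vertex is obtained by deleting it from the cells that contain it.

\begin{lemma}\label{edges}
If $\mathcal C$ is a minimal cycle and $a,b,c$ are distinct colours, then
\[
e_{ab}+e_{ac}\ge2(v_a+v_b+v_c)-4 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the set of triangles obtained by projecting $\mathcal C$ onto the colours $a,b,c$. Let $W_0$ be the vertex set of one of them.

We first show that $\mathcal S$ is anchored at $W_0$. Suppose that the condition fails at $W$. Let $\mathcal C_1$ consist of the cells of $\mathcal C$ whose projection has a new vertex. It is nonempty and proper. Cells that share a ridge containing all three colours have the same projection, so no such ridge is in $\partial\mathcal C_1$. Now fix the coordinates outside $\{a,b,c\}$. The resulting slice of $\mathcal C$ is a cycle of triangles. Its part in $\mathcal C_1$ has the same boundary as its other part, so this boundary lies in $W$. It is empty because the condition fails at $W$. Thus $\mathcal C_1$ is a cycle, a contradiction.

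The triangle $W_0$ has $2=2\cdot3-4$ edges of types $ab$ and $ac$. By Lemma~\ref{ears}, it suffices to show that a $W$-ear $E$ of triangles with $u$ new vertices has at least $2u$ such edges with a new endpoint. Let $u_b$ and $o_b$ count the vertices of colour $b$ in $E$ that are new and that are in $W$, respectively. Use the same notation for $a$ and $c$.

Let $G$ be the graph of $ac$-edges of $E$ that have a new endpoint. Every component of $G$ meets $W$. Otherwise, every edge of every triangle meeting that component would contain a new vertex of the component, and these triangles would form a cycle. Let $\mathcal Z$ be the $\mathbb F_2$-space of edge sets of $G$ with even degree at all new vertices. The degree constraints are then independent, so $\dim\mathcal Z=|G|-u_a-u_c$.

The link in $E$ of each vertex of colour $b$, restricted to $G$, belongs to $\mathcal Z$. If these restricted links summed to zero over a nonempty proper set of such vertices, the triangles through that set would have their boundary in $W$. This is impossible in an ear. Hence $\dim\mathcal Z\ge u_b+o_b-1$, that is, $|G|\ge u+o_b-1$.

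In the same way, at least $u+o_c-1$ edges of type $ab$ have a new endpoint. Finally, $\partial E$ is a nonempty graph on $W$ with even degrees. It contains a circuit, which has at least two vertices not of colour $a$. So $o_b+o_c\ge2$, and the two counts add up to at least $2u$.
\end{proof}

\subsection*{Proof of Theorem \ref{lbt}}
Call $\alpha\ge0$ \emph{valid} if \eqref{lbtineq} holds for all minimal cycles of order $d$. The valid vectors form a convex set that is closed under permuting entries and under decreasing them. We use induction on $d$. For $d=2$, a minimal cycle is a circuit of a bipartite graph, so $|\mathcal C|=2v_1=2v_2$ and the claim holds. Let $d\ge3$.

\medskip\noindent\textbf{First step: reducing to finitely many weights.}
For $3\le i\le d$, put $s_i=(2^{d-1}-2^{d-i+1})/(i-2)$. This is the mean of $2^{d-2},\dots,2^{d-i+1}$, so $2^{d-2}=s_3\ge\dots\ge s_d\ge2$. For $0\le s\le s_3$, let $\beta(s)$ be the vector whose successive partial sums are
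\[
2^{d-1}-s,\qquad 2^{d-1},\qquad 2^{d-1}+(i-2)\min(s,s_i)\quad(3\le i\le d).
\]
Suppose that $\alpha$ is nonincreasing and satisfies \eqref{poly}. Then $\alpha_2\le s_3$, and the partial sums of $\alpha$ are at most those of $\beta(\alpha_2)$. By Lemma~\ref{major}, it suffices to prove that every $\beta(s)$ is valid. Since $\beta$ is piecewise affine with breakpoints $s_j$, we need only treat $\beta(0)=(2^{d-1},0,\dots,0)$ and
\[
\beta^{d,j}:=\beta(s_j)=(2^{d-1}-s_j,\underbrace{s_j,\dots,s_j}_{j-1},\underbrace{2^{d-j},\dots,4,2}_{d-j}),\qquad3\le j\le d .
\]
Put also $\beta^{2,2}=(1,1)$. Each $\beta^{d,j}$ has sum $2^d-2$, and none of its entries exceeds half of this sum.

\medskip\noindent\textbf{Second step: summing over links.}
This is the McMullen--Perles--Walkup reduction; see \cite{KN}. The link of a vertex is a cycle of order $d-1$. If it is not minimal, split it into two nonempty cycles and give each its own copy of the vertex. The result is a cycle with the same number of cells and one more vertex. It is minimal, because a subcycle would map to a subcycle of $\mathcal C$. The process terminates, so we may assume that all links are minimal.

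By induction each link has at least $2^{d-1}$ cells, so $\beta(0)$ is valid. Write
\[
\Phi=|\mathcal C|-2^d,\qquad h_a=v_a-2,\qquad h_{ab}=e_{ab}-v_a-v_b,\qquad\sigma=2^{d-1}-2 .
\]
Let $(\alpha'_a)_{a\ne b}$ be valid in order $d-1$, with sum $\sigma$. Summing \eqref{lbtineq} over the links of the vertices of colour $b$ gives $|\mathcal C|\ge2^{d-1}v_b+\sum_{a\ne b}\alpha'_a(e_{ab}-2v_b)$. Equivalently,
\begin{equation}\label{mpw}
\Phi\ge2h_b+\sum_{a\ne b}\alpha'_a(h_{ab}+h_a).
\end{equation}
In this notation Lemma~\ref{edges} says that
\begin{equation}\label{wm}
h_{ab}+h_{cb}\ge h_a+h_c\qquad\text{for distinct }a,b,c .
\end{equation}

Suppose that no entry of $\alpha'$ exceeds $\sigma/2$. By Lemma~\ref{major}, $\alpha'$ is a nonnegative combination of indicator vectors of pairs. Then \eqref{wm} gives $\sum_a\alpha'_ah_{ab}\ge\sum_a\alpha'_ah_a$, and \eqref{mpw} shows that $(2\alpha',2)$ is valid. This covers $\beta^{3,3}=(2\beta^{2,2},2)$, and $\beta^{d,j}=(2\beta^{d-1,j},2)$ for $j<d$.

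\medskip\noindent\textbf{Third step: the vector $\beta^{d,d}$ for $d\ge4$.}
Let $\bar h$, $P$ and $Q$ be the averages of $h_b$, $h_{1b}$ and $h_{ab}$ over distinct $a,b\ge2$. The last $d-2$ entries of $\beta^{d-1,d-1}$ are equal and have sum $\nu=(d-2)(\sigma-2)/(2(d-3))$. Its first entry is $\sigma-\nu\le\nu$.

Use this vector in \eqref{mpw}, with its first entry on colour $1$, and average over $b\ge2$. Then use \eqref{mpw} with $b=1$ and equal weights. We obtain
\[
\Phi\ge2\bar h+(\sigma-\nu)(P+h_1)+\nu(Q+\bar h),\qquad\Phi\ge2h_1+\sigma(P+\bar h).
\]
Add these inequalities with weights $\sigma$ and $2\nu-\sigma\ge0$. Both $P$ and $Q$ receive the coefficient $\sigma\nu$, and \eqref{wm} gives $P+Q\ge h_1+\bar h$. Hence
\[
2\nu\Phi\ge\big(\sigma(\sigma-2)+4\nu\big)h_1+\sigma(4\nu-\sigma+2)\bar h .
\]
We have $(\sigma-2)/(2\nu)=(d-3)/(d-2)$ and $s_d=\sigma/(d-2)$. Dividing by $2\nu$ therefore gives $\Phi\ge(2^{d-1}-s_d)h_1+(d-1)s_d\bar h$. So $\beta^{d,d}$ is valid. \hfill$\qedsymbol$

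\begin{lemma}\label{count}
Let $\alpha\ge0$ satisfy \eqref{poly}. If $\mathcal S$ is anchored at $W_0$ and has $u_a$ vertices of colour $a$ outside $W_0$, then $|\mathcal S|\ge\sum_a\alpha_au_a$.
\end{lemma}
\begin{proof}
By Lemma~\ref{ears}, it suffices to treat a $W$-ear $E$. Let it have $o_a$ vertices of colour $a$ in $W$. Let $E'$ be a copy of $E$ in which every new vertex is replaced by a fresh one. Then $E$ and $E'$ are disjoint, and $E\cup E'$ is a cycle. Any subcycle meets each copy in a set whose boundary lies in $W$, that is, in the empty set or the whole copy. Neither copy is a cycle, so $E\cup E'$ is minimal. Theorem~\ref{lbt} gives
\[
2|E|\ge2\sum_a\alpha_au_a+2^d-\sum_a\alpha_a(2-o_a).
\]
If every $o_a\ge1$, the last sum is at most $\alpha([d])<2^d$. If $o_a=0$, then $\partial E$ is a nonempty cycle on the other colours, since $\partial\partial=0$. So $o_b\ge2$ for $b\ne a$, and the last sum is at most $2\alpha_a\le2^d$.
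\end{proof}

For fixed $k<d$, put $\alpha_a=\log n_a/\log(1/\rho_k)$ for $a\ge k$. Definition \eqref{rho} says that
\begin{equation}\label{alpha}
\alpha_k+\dots+\alpha_t\le2^{d-k+1}-2^{d-t+1}\quad(k<t\le d),\qquad\text{with equality at }t=q .
\end{equation}
The $\alpha_a$ are nonincreasing, so they satisfy \eqref{poly} in order $d-k+1$.

Call $Y$ a \emph{sample of $f$ at density $p\in(0,1]$} if its entries are independent, $\E Y=f$, $\E|Y_e|\le1$ and $|Y_e|\le1/p$.

\begin{lemma}\label{conc}
Let $k<d$, and let $Y$ be a sample at density $p\ge\Lambda\rho_k\log^dN$, with $\Lambda\ge1$. For each fixed $(z,u,u')$ used in Step $k$, we have $\E\|\widehat H-\E\widehat H\|\le C\Lambda^{-1/2^d}$.
\end{lemma}
\begin{proof}
The array $Z$ is a sample at density $p'=p^{2^{d-q}}$. For $O\subseteq J$, write $n_O=\prod_{a\in O}n_a$. Let $\ell=2\lceil\log N\rceil$. Then
\[
\operatorname{tr}(\widehat H-\E\widehat H)^\ell=n_J^{-\ell}\sum_{x^0,x^1,\dots,x^\ell=x^0}\ \prod_{t=1}^\ell(V_t-\E V_t).
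\]
For $|J|\ge3$, here $V_t=\widehat H(x^{t-1},x^t)$. For $|J|=2$, a move from $(s,y)$ to $(s',y')$ has $V_t=1\{y\ne y'\}Z(s',y)Z(s',y')$. Discard the walks for which an indicator vanishes. Each $V_t$ is then a product of $2^{|J|}-2$ distinct entries of $Z$.

Let $r_t$ count the entries of move $t$ that occur in an earlier move. Call the move \emph{stale} if $r_t>0$. The expectation of a term is at most $2^\ell(p')^{-\sum_tr_t}$ in absolute value. It vanishes unless every move shares an entry with another move. Two moves that are not stale share no entry. So every nonzero term has at least $\ell/2^d$ stale moves.

For a stale move, let $O$ be the set of coordinates in which $x^t$ takes a previously visited value. An entry can repeat only if all its coordinates have been visited. Hence $O\ne\emptyset$ and
\[
r_t\le r_O:=\min\{2^{|O|}-1,\ 2^{|J|}-2\}.
\]
For $|J|=2$ we also have $k\in O$. We claim that $\alpha(O)\ge2^{d-q}r_O$.
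\begin{itemize}
\item If $O=J$, this is the equality in \eqref{alpha}.
\item If $|O|\le|J|-2$, subtracting \eqref{alpha} at $t=q-|O|$ from that equality gives $\alpha(O)\ge2^{d-q+1}(2^{|O|}-1)$.
\item If $|O|=|J|-1\ge2$, apply the preceding bound to one element of $O$ and to the rest. This gives $\alpha(O)\ge2^{d-q}2^{|O|}$.
\item If $|J|=2$ and $O=\{k\}$, then $\alpha_k\ge\alpha(J)/2=2^{d-q}$.
\end{itemize}
It follows that $n_O(p')^{r_O}\ge p/\rho_k$.

Given the past and $O$, the point $x^t$ has at most $\ell^dn_J/n_O$ possible values. So the sum of $(p')^{-r_t}/n_J$ over stale moves is at most $2^d\ell^d\rho_k/p\le C/\Lambda$. Over the other moves it is at most $1$. Drop the constraint $x^\ell=x^0$, and sum over $x^0$ and the positions of the stale moves. This gives $\E\operatorname{tr}(\widehat H-\E\widehat H)^\ell\le NC^\ell\Lambda^{-\ell/2^d}$. Taking $\ell$th roots proves the lemma.
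\end{proof}

\begin{lemma}\label{step}
In the setting of Lemma~\ref{conc}, with $f=\E Y$, the output of Step $k$ satisfies
\[
M^5\,\E\big[\Box_{k+1}(f\phi)^{1/2^d}\big]\ge\Box_k(f)-2/M-d/n_d-C\Lambda^{-1/2^d}.
\]
\end{lemma}
\begin{proof}
Define $h$ by \eqref{Z} with $f$ in place of $Y$. Fix $(z,u,u')$, and put $H=\E\widehat H$ and $\Delta=\|\widehat H-H\|$. The entries of $H$ lie in $[-1,1]$, so its squared eigenvalues sum to at most $1$. By Weyl's inequality, the $i$th eigenvalue of $\widehat H$ is at most $i^{-1/2}+\Delta$. Clipping $\varphi_i$ at level $M^3$ changes it by at most $M^{-3}$ in $\|\cdot\|_1$. So every function $|b|\le1$ satisfies
\[
\langle b,Hb\rangle\le2\Delta+\frac1M+\sum_{i\le M^2}|\langle b,\varphi_i\rangle|\le2\Delta+\frac2M+M^5\,\E_i|\langle b,\phi\rangle| .
\]
If $|J|\ge3$, take $b=h$. If $|J|=2$, take $b=h(t,\cdot)$ and average over $t$. Then average over $(z,u,u')$, counting the unused triples as zero. The left side becomes the average that defines $\Box_k(f)$, except for some pairs $(e,e')$ that agree in a coordinate. These form a fraction at most $d/n_d$. By Lemma~\ref{conc},
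\[
\Box_k(f)\le d/n_d+C\Lambda^{-1/2^d}+2/M+M^5\,\E\,\Xi,\qquad\Xi=\avg\Big|\avg_{x_{k+1}}h\phi\Big| .
\]
We can write $\Xi=\langle f\phi,\chi\rangle$. Here $\chi$ is the product of a sign that omits index $k+1$ and the factors $f(z,x,u^\omega)$ with $\omega\ne\emptyset$. For fixed $u'$, each of these factors omits an index greater than $q$. Lemma~\ref{box} gives $\Xi\le\Box_{k+1}(f\phi)^{1/2^d}$.
\end{proof}

\begin{lemma}\label{folds}
Split $A$ at rate $\eta\le1/2$. Let the arrays $b\in[0,1]^\Omega$ and $\psi\in[-1,1]^\Omega$ depend only on the folds before $s$ and on independent randomness. Given this past, $Y=\frac13(A^{(s)}/p-b)\psi$ is a sample at density $p$ of some array $f'$. Moreover, $\E\|f'-\frac13(\theta-b)\psi\|_1\le\eta$.
\end{lemma}
\begin{proof}
The cell $e$ occurs in an earlier fold with probability $\pi_e=(s-1)p\theta_e\le\eta$. Given the past, the entries of $A^{(s)}$ are independent Bernoulli variables with means $p\theta'_e$. Here $\theta'_e=0$ if $e$ has occurred, and $\theta'_e=\theta_e/(1-\pi_e)\le2$ otherwise. This gives the required bounds on $Y$. Finally, $\E|\theta'_e-\theta_e|=2\pi_e\theta_e\le2\eta$.
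\end{proof}

\section{Main proofs}\label{main}
\subsection*{Proof of Theorem \ref{upper}}
The quantities $1/\delta_k$, $1/\eta$ and $R$ are bounded by a power of $2K/\delta$ that depends only on $d$. This gives the running time. For large $C$, the hypothesis and $\rho\le1$ also ensure that $(n_dp)^{-1/2}\le\eta$, and that $d/n_d+C\Lambda^{-1/2^d}\le\eta$ in Lemma~\ref{step}.

Consider one round. Put $r=\theta-\widehat\theta$ and $f_k=\frac13r\phi_1\cdots\phi_{k-1}$. Let $f'_k$ be the conditional mean of the input to Step $k$. By Lemma~\ref{folds}, $\E\|f'_k-f_k\|_1\le\eta$.

Suppose that $k<d$ and $\E\Box_k(f_k)\ge\delta_k$. Lemmas~\ref{box} and \ref{step} give
\[
M_k^5\,\E\big[\Box_{k+1}(f'_k\phi_k)^{1/2^d}\big]\ge\delta_k-2^d\eta-\delta_k/4-\eta\ge\delta_k/2 .
\]
By Jensen's inequality and Lemma~\ref{box}, $\E\Box_{k+1}(f_{k+1})\ge2\delta_{k+1}-2^d\eta\ge\delta_{k+1}$.

For Step $d$, let a bar denote the average over index $d$. We have $\bar f_d\operatorname{sign}(\bar Y)\ge\bar f_d^{\,2}-2|\bar Y-\bar f_d|$. The conditional variance of $\bar Y$ is at most $1/(n_dp)$, so $\E\|\bar Y-\bar f_d\|_1\le2\eta$. With $\phi=\phi_1\cdots\phi_d$, this gives
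\[
\E\langle r,\phi\rangle\ge3\,\E\Box_d(f_d)-12\eta .
\]

If $\E\langle r,\theta\rangle>\delta/4$, then \eqref{dual} and Jensen's inequality give $\E\Box_1(f_1)\ge\delta_1$. In that case $\E\langle r,\phi\rangle\ge\tau-12\eta$. Otherwise we still have $\E\langle r,\phi\rangle\ge-12\eta$. Since $\langle r,\theta\rangle\le1$ and $12\eta\le\tau\delta/8$, both cases give $\E\langle r,\phi\rangle\ge\tau\E\langle r,\theta\rangle-3\tau\delta/8$. Equivalently,
\[
\E\langle r,\phi-\tau\widehat\theta\,\rangle\ge\tau\,\E\|r\|_2^2-3\tau\delta/8 .
\]
Clipping cannot increase the error, and $|\phi-\tau\widehat\theta|\le2$. So the next residual $r^+$ satisfies
\[
\E\|r^+\|_2^2\le(1-2\gamma\tau)\E\|r\|_2^2+\tfrac34\gamma\tau\delta+4\gamma^2=(1-2\gamma\tau)\E\|r\|_2^2+\gamma\tau\delta .
\]
After $R$ rounds the error is at most $e^{-2/\delta}+\delta/2\le\delta$. \hfill$\qedsymbol$

\subsection*{Proof of Theorem \ref{labels}(a)}
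Split $A$ into $d$ folds, at a rate $\eta\to0$ so slow that $p/(\rho_k^*\log^dN)\to\infty$. Start with $\widetilde w=w$. Let $a\le k$, and suppose that the labels before $a$ have been recovered. Put
\[
Y=\tfrac13(A^{(a)}/p-\tfrac12)\widehat w^1\cdots\widehat w^{a-1},\qquad f=\widetilde w^a\cdots\widetilde w^d .
\]
By Lemma~\ref{folds}, $Y$ is conditionally a sample of an array $f'$ with $\E\|f'-f/12\|_1\to0$. If $a=d$, Step $d$ recovers $\widetilde w^d$, because $n_dp\to\infty$.

If $a<d$, form the kernels of Step $a$, and define $h$ by \eqref{Z} with $f$ in place of $Y$. The labels $\widetilde w^b$ with $b>q$ cancel in $h$. So $h$ is a product of signs that each omit an index in $J$, and its product over any box in these indices is $1$. Apart from the indicator, the kernel built from $f/12$ is therefore $c\,\varphi(x)\varphi(x')$, where $c\ge12^{-2^d}$. Here $\varphi=h$ if $|J|\ge3$, and $\varphi=h(t,\cdot)$ for any $t$ if $|J|=2$.

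Replacing $f/12$ by $f'$ and restoring the indicator changes this kernel by $o(1)$ in Hilbert--Schmidt norm, in expectation and on average over $(z,u,u')$. Lemma~\ref{conc} bounds the remaining fluctuation by $o(1)$ in operator norm. By the Davis--Kahan theorem, the signs of the leading eigenvector of $\widehat H$ agree with $\pm\varphi$ outside an expected fraction $o(1)$ of all entries. The sign $\pm$ may depend on $(z,u)$.

Choose $t\in[n_a]$ uniformly. Let $\widehat w^a$ be these signs evaluated at $x_a=t$, and let it be $1$ for the unused $(z,u)$. Then $\E\|\widehat w^a-w^\circ\|_1\to0$, where $w^\circ=\pm h|_{x_a=t}$. The array $w^\circ$ equals $\widetilde w^a$ times signs that each omit index $a$ and some index $b>a$. Multiply each such sign into the corresponding $\widetilde w^b$, and replace $\widetilde w^a$ by $w^\circ$. This preserves the product $X$ and the earlier labels, and completes the induction. \hfill$\qedsymbol$

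\subsection*{Proof of Theorem \ref{labels}(b)}
Choose $j\le k$ with $\rho_j=\rho_k^*$. Fixing the first $j-1$ coordinates cuts $\Omega$ into slices, and each entry of $w^j,\dots,w^d$ belongs to one slice. Take a slice that contains an entry of $w^k$ occurring in $\Gamma$. Condition on the data outside this slice, and on all labels except the entries of $w^j,\dots,w^d$ inside it. By the Cauchy--Schwarz inequality, it suffices to prove the bound conditionally.

We now have a parity model of order $d-j+1$, with $\theta_e=\frac12+\frac14\varepsilon_eX_e$. The $\varepsilon_e$ are known signs, and $X$ now denotes $w^j\cdots w^d$. Up to a known sign, $\Gamma$ is a nonempty product of the remaining labels. Let $W_0$ be the set of their vertices.

We use the cumulant bound of Schramm and Wein \cite{SW}, derived by a dual certificate as in \cite{SohnWein}. Put
\[
\xi_e=\varepsilon_e(4A_e/\rho-2),\qquad\psi_e=(\xi_e-X_e)/\operatorname{Var}(\xi_e\mid w).
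\]
Given the labels, $\xi_e$ has mean $X_e$ and variance at least $1/\rho$. So $\psi_e$, $\psi_e\xi_e$ and $\psi_e^2$ have conditional means $0$, $1$ and at most $\rho$. A set used as a subscript of $X$, $\xi$ or $\psi$ denotes the product over that set. Define $\kappa_{\mathcal S}$ recursively by
\begin{equation}\label{cum}
\sum_{\mathcal T\subseteq\mathcal S}\kappa_{\mathcal T}\,\E X_{\mathcal S\setminus\mathcal T}=\E[\Gamma X_{\mathcal S}],
\end{equation}
and let $U=\sum_{|\mathcal S|\le D}\kappa_{\mathcal S}\psi_{\mathcal S}$. By \eqref{cum}, $\E[U\xi_{\mathcal S}]=\E[\Gamma\xi_{\mathcal S}]$ whenever $|\mathcal S|\le D$. These $\xi_{\mathcal S}$ span the polynomials of degree at most $D$. Hence
\[
(\E[F\Gamma])^2=(\E[FU])^2\le\E F^2\cdot\E U^2,\qquad\E U^2\le\sum_{|\mathcal S|\le D}\kappa_{\mathcal S}^2\rho^{|\mathcal S|}.
\]

We have $\kappa_\emptyset=0$ and $|\kappa_{\mathcal S}|\le1+\sum_{\mathcal T\subsetneq\mathcal S}|\kappa_{\mathcal T}|$. So $|\kappa_{\mathcal S}|$ is at most the number of ordered partitions of $\mathcal S$, which is at most $|\mathcal S|^{|\mathcal S|}$.

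Next, $\kappa_{\mathcal S}=0$ whenever $\mathcal S=\mathcal S_1\sqcup\mathcal S_2$, where $\mathcal S_2\ne\emptyset$ and $(X_e)_{e\in\mathcal S_2}$ is independent of $(\Gamma,(X_e)_{e\in\mathcal S_1})$. Indeed, by induction the proper subsets that meet $\mathcal S_2$ contribute nothing to \eqref{cum}. The subsets of $\mathcal S_1$ contribute $\E X_{\mathcal S_2}\,\E[\Gamma X_{\mathcal S_1}]$, which is the right side.

Let $j<d$, and suppose that $\mathcal S$ is not anchored at $W_0$, with the condition failing at $W$. Let $\mathcal S_2$ be its cells with a new vertex. Every product of the $X_e$ over a subset of $\mathcal S_2$ either is constant or contains a label on a ridge not lying in $W$. These variables are therefore independent of the labels in $W$, and $\kappa_{\mathcal S}=0$.

Now let $\kappa_{\mathcal S}\ne0$ and $|\mathcal S|=t\le D$. Let $\mathcal S$ have $u_a$ vertices of colour $a$ outside $W_0$. For $j<d$, Lemma~\ref{count} and \eqref{alpha} give $\prod_{a\ge j}n_a^{u_a}\le\rho_j^{-t}$. For $j=d$ the same bound holds because $u_d\le t$. There are at most $(t+1)^d\le2^{dt}$ choices of $(u_a)$. Given these, there are at most $\rho_j^{-t}$ choices of the vertices and $(2D)^{dt}$ choices of the cells. Thus
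\[
\E U^2\le\sum_{t\ge1}x^t,\qquad x=(4D)^{d+2}\rho/\rho_j .
\]
This is at most $2x$ if $x\le1/2$. If $x>1/2$, the claimed bound follows from Cauchy--Schwarz.

For \eqref{mmse}, return to the full model and apply the bound with $k=d$ and $\Gamma=X_e$ to the polynomial $4F-2$. \hfill$\qedsymbol$

\subsection*{Proof of Theorem \ref{stat}}
Let $\mathcal X$ be the set of products $\chi_1\cdots\chi_d$ of sign arrays, with $\chi_a$ omitting index $a$. Then $|\mathcal X|\le2^{dN/n_d}$. Rounding the entries of the factors independently to signs shows that $\theta\in K^d\operatorname{conv}(\mathcal X)$. Let $\widehat\theta$ be the projection of $A/\rho$ onto this convex set. Then
\[
\|\widehat\theta-\theta\|_2^2\le2\langle A/\rho-\theta,\widehat\theta-\theta\rangle\le4K^d\max_{\chi\in\mathcal X}|\langle A/\rho-\theta,\chi\rangle| .
\]
By Bernstein's inequality and a union bound, the expected maximum is at most $C\{(n_d\rho)^{-1/2}+(n_d\rho)^{-1}\}$.

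For the lower bound, let $w^d$ be uniformly random and let the other labels equal $1$. The lines in direction $d$ are then independent. Under either sign, a line has no edge with probability at least $(1-3\rho/4)^{n_d}\ge e^{-2n_d\rho}$. The two possible values of $\theta_e$ differ by $1/2$, so the Bayes risk is at least $e^{-2n_d\rho}/16$. \hfill$\qedsymbol$

\subsection*{Proof of Lemma \ref{box}}
Apply the Cauchy--Schwarz inequality once for each $a=k,\dots,d$. The application for $a$ removes all copies of $\chi_a$ and duplicates coordinate $a$. The result is $|\langle f,\chi_k\cdots\chi_d\rangle|^{2^{d-k+1}}\le\Box_k(f)$, which implies the first claim. For the second, replace the factors $f$ by $f'$ one at a time. \hfill$\qedsymbol$

\section{Auxiliary lemma}\label{aux}
\begin{lemma}[Weak majorization; {\cite[Chapters 4 and 5]{MOA}}]\label{major}
Let $\alpha,\beta\in[0,\infty)^d$, with $\alpha$ nonincreasing and $\alpha([i])\le\beta([i])$ for all $i$. Then $\alpha$ is coordinatewise at most a convex combination of permutations of $\beta$. If the two vectors have the same sum, then $\alpha$ equals that combination.
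\end{lemma}

\end{document}
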